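# A short convergence proof for the unified proximal gradient method with extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of M. Zhang and H. Zhang for their unified proximal gradient method with extrapolation (UPG-E). Monotonicity of the subdifferential, applied to the two proximal points of one iteration, bounds the next extrapolation by the step just taken. This yields one descent inequality, valid with or without restarts and for every value of the estimated nonconvexity modulus. Global convergence and R-linear convergence under an error bound follow from it under the original hypotheses. The accelerated rate for convex problems is also proved.

*2020 Mathematics Subject Classification.* 90C26, 90C06, 65K05.

*Key words and phrases.* Composite optimization, extrapolation, restart, monotone operator, error bound, linear convergence.

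## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathcal X}\ F(x):=f(x)+p(x),\tag{1}$$

in which $\mathcal X\subset\mathbb R^n$ is closed and convex, $f$ is continuously differentiable near $\mathcal X$ and need not be convex, and $p:\mathcal X\to\mathbb R$ is proper, closed and convex. We extend $p$ by $+\infty$ outside $\mathcal X$. A point $x\in\mathcal X$ is *stationary* if $-\nabla f(x)\in\partial p(x)$.

For convex $f$, Nesterov's extrapolation [6] and its proximal version FISTA [1] reduce the objective gap at the rate $\mathcal O(1/t^2)$. Ghadimi and Lan [3] analyzed an accelerated method with two proximal steps for nonconvex $f$, under a boundedness assumption. Variants with one proximal step appear in [4, 11]. Wen, Chen and Pong [9] proved linear convergence under an error bound when the extrapolation is a multiple of the last step, with a factor below a threshold determined by the global curvature bounds of $f$.

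Zhang and Zhang [10] combined two proximal steps with an adaptive estimate of the nonconvexity modulus and optional restarts. Their method, UPG-E, attains the accelerated rate on convex problems when it is not restarted [10, Theorem 3.3]. On nonconvex problems it converges globally without a boundedness assumption on the iterates [10, Theorem 3.7], and R-linearly under further regularity conditions [10, Theorem 4.3].

The only earlier proof of the last two theorems that we know is the one in [10]. Its difficulty is that the extrapolation need not be parallel to the last step, so [9] does not apply. Zhang and Zhang split the extrapolation into two vectors and estimate a quadratic form in them. They treat separately a zero and a positive modulus estimate, the first iterations, and the iterations following a restart. The linear rate then uses a second energy with four squared terms.

Our observation is that only the length of the extrapolation matters, and that the two proximal optimality conditions already control it. If $y_t$ is the extrapolated point and $\beta_t\in(0,1]$ is the averaging weight, then for all large $t$

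$$\|y_{t+1}-x_{t+1}\|\le(1-\beta_t)\|x_{t+1}-x_t\|.$$

Lemma 3.4 gives a sharper form of this bound. As a result, one energy with one squared term suffices for the whole nonconvex analysis. Our Lemma 3.4 and Theorem 3.5 take the place of Lemma 3.4, Theorems 3.5 and 3.6, and the second energy of [10].

The remaining ingredients are known, and we prove them where they are needed. Lemma 3.4 adapts the usual proof of firm nonexpansiveness of a resolvent [7] to two different stepsizes. The energy is a variant of the "objective plus squared step" energy of [2, 9]. The convex estimate follows [3]. The passage from descent to a linear rate is the error bound argument of Luo and Tseng [5], in the form developed in [8, 9, 10].

Section 2 recalls the method. Section 3 proves the descent inequality and global convergence, and Section 4 proves the linear rate. Section 5 contains closing comments.

## 2. Algorithm description

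The following smoothness condition is in force everywhere.

**Assumption 2.1.** On $\mathcal X$, the map $\nabla f$ is Lipschitz with constant $\mathcal L>0$.

In particular,

$$|f(u)-f(v)-\langle\nabla f(v),u-v\rangle|\le\frac{\mathcal L}{2}\|u-v\|^2\qquad(u,v\in\mathcal X).\tag{2}$$

Fix $L>\mathcal L$, $\rho>1$, $\lambda\in[0,1]$ and a restart period $\bar t\in\{3,4,\dots\}\cup\{\infty\}$. For $\mu\in[0,L]$ put

$$\tau(\mu)=\frac\lambda2\left(1-\sqrt{\frac{L-\mu}{L+\mu}}\right)+(1-\lambda)\frac{\mu}{L+\mu}.$$

We write $y_t$ and $z_t$ for the points called $\widehat{\mathbf x}_t$ and $\breve{\mathbf x}_t$ in [10].

---

**Alg. 1 (UPG-E [10]).** Choose $x_1\in\mathcal X$ and put $z_1=x_1$, $t_0=0$, $\mu_0=0$. For $t=1,2,\dots$:

1. Find the least integer $j\ge0$ for which
$$\mu_t=\min\{\mu_{t-1}+\rho^j-1,L\},\quad \beta_t=\max\Big\{\frac2{t+1-t_0},\tau(\mu_t)\Big\},\quad y_t=(1-\beta_t)x_t+\beta_tz_t$$
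satisfy
$$f(y_t)+\langle\nabla f(y_t),x_t-y_t\rangle\le f(x_t)+\frac{\mu_t}2\|x_t-y_t\|^2.\tag{3}$$

2. Put $\eta_t=2L/(2-\beta_t)$, $\gamma_t=\beta_t\eta_t$ and
$$\ell_t(u)=f(y_t)+\langle\nabla f(y_t),u-y_t\rangle+p(u).$$

3. Define
$$x_{t+1}=\arg\min_u\Big\{\ell_t(u)+\frac{\eta_t}2\|u-y_t\|^2\Big\},\qquad z_t^+=\arg\min_u\Big\{\ell_t(u)+\frac{\gamma_t}2\|u-z_t\|^2\Big\}.$$

4. If $\bar t$ is finite and divides $t$, restart by setting $t_0=t$ and $z_{t+1}=x_{t+1}$. Otherwise set $z_{t+1}=z_t^+$.

---

We record three facts about the method.

First, the listing in [10] leaves $z_{t+1}$ unassigned at a restart, and prescribes $y_{t+1}=x_{t+1}$ with weight $\beta_{t+1}=1$. The reset $z_{t+1}=x_{t+1}$ is implicit there: it is the only value consistent with the identities [10, (16), (20)]. With this reset, the next step 1 accepts $j=0$ and reproduces the separate branch of that listing. At a restart, $z_t^+$ is used only in the analysis, as in [10].

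Second, step 1 terminates, because (2) gives (3) once $\mu_t=L$. We have $0<\beta_t\le1$ and $L<\eta_t\le2L$, and all iterates lie in $\mathcal X$. The sequence $\{\mu_t\}\subset[0,L]$ is nondecreasing, and each increase either reaches $L$ or has size at least $\rho-1$. Hence there are $\bar\mu\ge0$ and $\bar k\ge1$ such that

$$\mu_t=\bar\mu\qquad(t\ge\bar k).$$

Third, rationalizing the square root gives

$$\beta_t\ge\tau(\mu_t)=\frac{\lambda\mu_t}{L+\mu_t+\sqrt{L^2-\mu_t^2}}+\frac{(1-\lambda)\mu_t}{L+\mu_t}\ge\frac{\mu_t}{2L+\mu_t}.\tag{4}$$

Thus $\mu_t(1-\beta_t)\le2L\beta_t$. The definition of $\eta_t$ gives $\eta_t(1-\beta_t)^2=\eta_t-2L\beta_t$, and so

$$(\eta_t+\mu_t)(1-\beta_t)^2\le\eta_t-2L\beta_t+2L\beta_t(1-\beta_t)=\eta_t-2L\beta_t^2.\tag{5}$$

## 3. Global convergence

We use two more hypotheses from [10]. The first always holds with $\nu=0$.

**Assumption 3.1.** The number $\nu\ge0$ satisfies $p(u)\ge p(v)+\langle q,u-v\rangle+\frac\nu2\|u-v\|^2$ for all $u,v\in\mathcal X$ and $q\in\partial p(v)$.

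**Assumption 3.2.** $\overline F:=\inf_{\mathcal X}F>-\infty$.

Write

$$r_t=\|x_{t+1}-y_t\|,\qquad d_t=\|x_{t+1}-x_t\|,\qquad g_t=\eta_t(y_t-x_{t+1}),$$

and let $w_{t+1}=(1-\beta_t)x_t+\beta_tz_t^+$, which is the point $\widetilde{\mathbf x}_{t+1}$ of [10]. Then

$$w_{t+1}-y_t=\beta_t(z_t^+-z_t).\tag{6}$$

Since $1-\mathcal L/\eta_t\ge1-\mathcal L/L$, we also have

$$\frac{\eta_t-\mathcal L}2r_t^2\ge\frac{L-\mathcal L}{2L\eta_t}\|g_t\|^2.\tag{7}$$

If $v$ minimizes $\ell_t+\frac c2\|\cdot-a\|^2$ with $c>0$, then $c(a-v)\in\partial\ell_t(v)$. Assumption 3.1 therefore gives the standard three-point inequality

$$\ell_t(v)+\frac c2\|v-a\|^2+\frac{c+\nu}2\|u-v\|^2\le\ell_t(u)+\frac c2\|u-a\|^2\qquad(u\in\mathcal X).\tag{8}$$

Take $v=x_{t+1}$ and use $F(x_{t+1})\le\ell_t(x_{t+1})+\frac{\mathcal L}2r_t^2$, which follows from (2). For all $u\in\mathcal X$ we obtain

$$F(x_{t+1})+\frac{\eta_t-\mathcal L}2r_t^2+\frac{\eta_t+\nu}2\|u-x_{t+1}\|^2\le\ell_t(u)+\frac{\eta_t}2\|u-y_t\|^2.\tag{9}$$

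Applying (2) to the right side gives in particular

$$F(x_{t+1})\le F(u)+\frac{3L}2\|u-y_t\|^2.\tag{10}$$

We begin with the convex case, by the argument of [3]. The nonconvex theorems do not depend on it.

**Theorem 3.3.** *Under Assumptions 2.1 and 3.1, let $f$ be convex, let $\bar t=\infty$, and let $x^*$ solve (1). Then for every $T\ge1$,*

$$F(x_{T+1})-F(x^*)\le\frac{2L\|x^*-x_1\|^2}{T(T+1)},\qquad \min_{1\le t\le T}\|g_t\|^2\le\frac{12L^3\|x^*-x_1\|^2}{(L-\mathcal L)T^2(T+1)}.$$

*Proof.* Convexity gives $\ell_t\le F$ and $\mu_t=0$. Hence $\beta_t=2/(t+1)$, $\eta_t=L(t+1)/t$ and $\gamma_t=2L/t$. Apply (9) at $w_{t+1}$, using (6), (7) and the convexity of $\ell_t$. Then apply (8) to $v=z_{t+1}$. For any $u\in\mathcal X$ this yields

$$\begin{aligned}F(x_{t+1})+\frac{L-\mathcal L}{2L\eta_t}\|g_t\|^2&\le(1-\beta_t)\ell_t(x_t)+\beta_t\Big[\ell_t(z_{t+1})+\frac{\gamma_t}2\|z_{t+1}-z_t\|^2\Big]\\&\le(1-\beta_t)F(x_t)+\beta_tF(u)+\frac{\beta_t\gamma_t}2\big(\|u-z_t\|^2-\|u-z_{t+1}\|^2\big).\end{aligned}$$

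Subtract $F(u)$, multiply by $t(t+1)/(2L)$ and sum. The result telescopes to

$$\frac{T(T+1)}{2L}\big(F(x_{T+1})-F(u)\big)+\frac{L-\mathcal L}{4L^3}\sum_{t=1}^Tt^2\|g_t\|^2\le\|u-x_1\|^2.\tag{11}$$

Now take $u=x^*$ and use $\sum_{t=1}^Tt^2\ge T^2(T+1)/3$. ∎

From here on $f$ may be nonconvex. The next lemma is the source of the simplification.

**Lemma 3.4.** *For every $t\ge1$,*

$$\|x_{t+1}-w_{t+1}\|^2+\beta_t^2\|z_t^+-x_{t+1}\|^2\le(1-\beta_t)^2d_t^2.$$

*Proof.* By (6) and $\gamma_t=\beta_t\eta_t$, the optimality conditions in step 3 read

$$\eta_t(y_t-x_{t+1})\in\partial\ell_t(x_{t+1}),\qquad\eta_t(y_t-w_{t+1})\in\partial\ell_t(z_t^+).$$

Monotonicity of $\partial\ell_t$ gives $\langle x_{t+1}-w_{t+1},\,z_t^+-x_{t+1}\rangle\ge0$. The claim follows by taking squared norms in the identity

$$(x_{t+1}-w_{t+1})+\beta_t(z_t^+-x_{t+1})=(1-\beta_t)(x_{t+1}-x_t).\qquad∎$$

Define the energy

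$$V_t=F(x_t)+\frac{\eta_t+\mu_t}2\|y_t-x_t\|^2.$$

**Theorem 3.5.** *Under Assumptions 2.1 and 3.1, for every $t\ge\bar k$,*

$$V_t-V_{t+1}\ge\frac{\eta_t-\mathcal L}2r_t^2+\Big(L\beta_t^2+\frac\nu2\Big)d_t^2+\frac L2\|x_{t+1}-w_{t+1}\|^2\tag{12}$$

*and*

$$0\le V_{t+1}-F(x_{t+1})\le\frac{\eta_t}2d_t^2.\tag{13}$$

*Proof.* We have

$$V_{t+1}-F(x_{t+1})=\frac{\eta_{t+1}+\bar\mu}2\beta_{t+1}^2\|z_{t+1}-x_{t+1}\|^2\le\frac{\eta_t+\bar\mu}2\beta_t^2\|z_t^+-x_{t+1}\|^2.$$

Indeed, at a restart the left side is zero. Otherwise $z_{t+1}=z_t^+$ and $\beta_{t+1}\le\beta_t$, so also $\eta_{t+1}\le\eta_t$. Lemma 3.4, (5) and $\eta_t+\bar\mu\ge L$ now give

$$V_{t+1}+\frac L2\|x_{t+1}-w_{t+1}\|^2\le F(x_{t+1})+\Big(\frac{\eta_t}2-L\beta_t^2\Big)d_t^2,$$

which proves (13). On the other hand, (9) with $u=x_t$ and the test (3) give

$$F(x_{t+1})+\frac{\eta_t-\mathcal L}2r_t^2+\frac{\eta_t+\nu}2d_t^2\le V_t.$$

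Adding the last two inequalities proves (12). ∎

We can now prove [10, Theorem 3.7]. Its bound is stated in terms of

$$E_t=F(x_t)+\frac{\eta_{t-1}}2\|w_t-x_{t-1}\|^2+\frac{\eta_{t-1}+\nu}2\|w_t-x_t\|^2,$$

which we introduce only to recover the same constant.

**Theorem 3.6.** *Under Assumptions 2.1, 3.1 and 3.2, put $k_0=\bar k+1$.*

*(i) We have $g_t\to0$, and for every $T>k_0$,*

$$\min_{k_0\le t<T}\|g_t\|^2\le\frac{4L^2(V_{k_0}-\overline F)}{(L-\mathcal L)(T-k_0)}\le\frac{8L^2(E_{k_0}-\overline F)}{(L-\mathcal L)(T-k_0)}.$$

*(ii) The cluster sets of $\{x_t\}$, $\{y_t\}$ and $\{w_t\}$ coincide and consist of stationary points.*

*Proof.* Sum (12), using (7), $\eta_t\le2L$ and $V_t\ge\overline F$:

$$\sum_{t\ge k_0}\Big(\frac{L-\mathcal L}{4L^2}\|g_t\|^2+\frac L2\|x_{t+1}-w_{t+1}\|^2\Big)\le V_{k_0}-\overline F.\tag{14}$$

This gives $g_t\to0$ and the first bound. By (13) and $d_t^2\le2\|w_{t+1}-x_t\|^2+2\|w_{t+1}-x_{t+1}\|^2$ at $t=\bar k$, we have $V_{k_0}-\overline F\le2(E_{k_0}-\overline F)$. This gives the second bound.

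By (14), both $x_{t+1}-y_t$ and $x_{t+1}-w_{t+1}$ tend to zero, so the cluster sets coincide. Finally, $g_t-\nabla f(y_t)\in\partial p(x_{t+1})$ and the graph of $\partial p$ is closed. Hence every cluster point is stationary. ∎

The linear convergence theorem of [10] assumes that

$$\bar t<\infty,\qquad\text{or}\qquad\bar\mu>0,\qquad\text{or}\qquad\nu>0.\tag{15}$$

Each alternative keeps the coefficient $L\beta_t^2+\nu/2$ in (12) away from zero. The first gives $\beta_t\ge2/(\bar t+1)$, the second gives $\beta_t\ge\bar\mu/(2L+\bar\mu)$ for $t\ge\bar k$ by (4), and the third is immediate. So under (15) there is $\delta>0$ with

$$V_t-V_{t+1}\ge\delta\,(r_t^2+d_t^2)\qquad(t\ge\bar k).\tag{16}$$

The statements on objective values in [10, Corollary 3.8] follow as well.

**Corollary 3.7.** *Under Assumptions 2.1, 3.1 and 3.2:*

*(i) $\{F(x_t)\}$ converges if (15) holds, if $f$ is convex, or if $\{x_t\}$ and $\{z_t\}$ are bounded.*

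*(ii) If $F(x_t)\to F^*$, then $F=F^*$ at every cluster point of $\{x_t\}$.*

*Proof.* The sequence $\{V_t\}$ is eventually nonincreasing and bounded below, so it converges. Under (15), inequality (16) gives $d_t\to0$, and then $V_t-F(x_t)\to0$ by (13).

If (15) fails, then $\bar t=\infty$ and $\beta_t=2/(t+1)$. Bounded iterates then give $y_t-x_t=\beta_t(z_t-x_t)\to0$, so again $V_t-F(x_t)\to0$. For convex $f$, inequality (11) does not require a minimizer. It gives $\limsup F(x_t)\le F(u)$ for all $u\in\mathcal X$, so $F(x_t)\to\overline F$.

For (ii), let $x_{t+1}\to u$ along a subsequence. Then $y_t\to u$ along it, and (10) gives $F^*\le F(u)$. Lower semicontinuity gives the reverse inequality. ∎

## 4. Linear convergence

Let $\Omega^*$ be the set of stationary points. It is closed, since $\nabla f$ is continuous and $\partial p$ has a closed graph. For $x\in\mathcal X$ put

$$P_\eta(x)=\operatorname{Prox}_{p/\eta}\big(x-\nabla f(x)/\eta\big),\qquad\text{where }\operatorname{Prox}_q(v)=\arg\min_u\Big\{q(u)+\frac12\|u-v\|^2\Big\}.$$

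Then $x_{t+1}=P_{\eta_t}(y_t)$. Proximal maps are nonexpansive, so $P_\eta$ is $2$-Lipschitz on $\mathcal X$ for $\eta\ge L$. The regularity hypothesis is that of [10, Assumption 4.1].

**Assumption 4.1.** (a) For each $\xi\ge\overline F$ there are $\epsilon,\sigma>0$ such that

$$\operatorname{dist}(x,\Omega^*)\le\sigma\|P_\eta(x)-x\|$$

for all $x\in\mathcal X$ and $\eta\in[L,2L]$ with $F(x)<\xi$ and $\|P_\eta(x)-x\|<\epsilon$.

(b) The set $\Omega^*$ is nonempty. For some $\omega>0$, any two of its points with different values of $F$ are at distance at least $\omega$.

The following is [10, Theorem 4.3].

**Theorem 4.2.** *Under Assumptions 2.1, 3.1, 3.2 and 4.1, let $\bar t<\infty$, or $\bar\mu>0$, or $\nu>0$. Then $\{F(x_t)\}$ and $\{x_t\}$ converge R-linearly, and the limit of $\{x_t\}$ is stationary for (1).*

*Proof.* By (16) and $V_t\ge\overline F$, we have $r_t\to0$ and $d_t\to0$. Moreover, $F(x_t)\le V_{\bar k}$ for $t\ge\bar k$, and

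$$\|P_{\eta_t}(x_{t+1})-x_{t+1}\|=\|P_{\eta_t}(x_{t+1})-P_{\eta_t}(y_t)\|\le2r_t.$$

Let $u_t$ be a point of $\Omega^*$ nearest to $x_{t+1}$. Assumption 4.1(a) with $\xi=V_{\bar k}+1$ gives, for large $t$,

$$\|u_t-x_{t+1}\|\le2\sigma r_t.$$

Hence $\|u_t-u_{t-1}\|\le2\sigma(r_t+r_{t-1})+d_t\to0$. By Assumption 4.1(b), $F(u_t)$ is eventually equal to a constant $F^*$. In the rest of the proof $t$ is large.

Put $C=\frac{3L}2(1+2\sigma)^2$. Inequality (10) with $u=u_t$ gives $F(x_{t+1})-F^*\le Cr_t^2$. In the other direction, $-\nabla f(u_t)\in\partial p(u_t)$ and (2) give

$$F(x_{t+1})-F^*\ge-\frac{\mathcal L}2\|x_{t+1}-u_t\|^2\ge-Cr_t^2.$$

Therefore

$$|F(x_{t+1})-F^*|\le Cr_t^2.\tag{17}$$

Combining this with (13), $\eta_t/2\le C$ and (16), we get

$$|V_{t+1}-F^*|\le C(r_t^2+d_t^2)\le\frac C\delta(V_t-V_{t+1}).$$

Thus $V_t$ decreases to $F^*$, and

$$0\le V_{t+1}-F^*\le\theta\,(V_t-F^*),\qquad\theta=\frac C{C+\delta}<1.$$

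By (16), $r_t^2+d_t^2\le(V_t-F^*)/\delta=\mathcal O(\theta^t)$. Now (17) gives $|F(x_t)-F^*|=\mathcal O(\theta^t)$. Also $\sum_{s\ge t}d_s=\mathcal O(\theta^{t/2})$, so $\{x_t\}$ has a limit $x^*$ with $\|x_t-x^*\|=\mathcal O(\theta^{t/2})$. This limit is stationary by Theorem 3.6(ii). ∎

## 5. Conclusion

The two proximal steps of UPG-E minimize the same convex model with different quadratic terms. Comparing their optimality conditions bounds the extrapolation by the last step, and the global and linear convergence theorems of [10] then follow from the single inequality (12). The three alternative hypotheses for the linear rate all serve to keep one coefficient of that inequality away from zero.

The proof of (12) does not use the periodicity of the restarts. Theorem 3.6 therefore holds for any restart schedule, and in Theorem 4.2 the alternative $\bar t<\infty$ may be replaced by a bound on the number of consecutive iterations without a restart.
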